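\documentclass[aps,prd,onecolumn,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\begin{document}

\title{Singular Asymptotics of Optimal Receivers for Source Discrimination at Unknown Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the prior-averaged type-II error for telling one incoherent point source from two, using $n$ photons, when the source position is known only to within $\delta$. The model is one-dimensional and noiseless, the point-spread function has a finite fourth momentum moment, and the prior on brightness and separation is continuous on a bounded window and positive at the singular point. At a fixed significance level $\alpha$, uniformly in $0\le\delta\le1$, the best nonadaptive single-photon receiver has error of order $n^{-1/2}+(\delta/n)^{1/3}$, while the best adaptive and collective receivers have error of order $n^{-1/2}$. For a Gaussian point-spread function we also find the orders for direct imaging and fixed-axis spatial-mode demultiplexing (SPADE). They reduce to Kariya's $n^{-1/2}\log n$ and $n^{-1/2}$ at $\delta=0$, and both become $n^{-1/4}$ at fixed $\delta>0$. We then compute leading constants. For $n\delta^2\to\infty$ the quantum optimum is asymptotic to $(1-\alpha)C_\phi\sqrt{\pi/n}$, with $C_\phi$ an explicit prior integral. If $1/n\le\alpha\to0$ and $n\delta^2\gg\log(1/\alpha)$, the optimum over separable measurements is asymptotic to $2C_\phi\sqrt{\log(1/\alpha)/(\kappa n)}$, with $\kappa=\frac32\log3$. An adaptive SPADE receiver with a randomly displaced axis attains it. In this regime collective measurements are better by an unbounded factor.
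\end{abstract}

\maketitle

\section{Introduction}

A faint companion close to a bright point source changes the image very little. Spatial-mode demultiplexing (SPADE) detects it by counting the photons that leave the mode of the bright source, and with a perfectly aligned sorter this reaches the quantum benchmarks for discrimination and estimation~\cite{Tsang2016,Lu2018,HuangLupo2021}.

When the brightness and separation of the companion are unknown, the two-source model is singular: it contains the one-source state along two intersecting lines. Kariya~\cite{Kariya2026} analyzed this situation with singular learning theory~\cite{Watanabe2009}. For a Gaussian point-spread function (PSF) and a smooth positive prior, the prior-averaged type-II error is of order $n^{-1/2}\log n$ for direct imaging and $n^{-1/2}$ for aligned SPADE. That analysis compares specified receivers, and it takes the source position as known, including in its treatment of a sorter offset. It leaves open the analysis of receivers that must locate the source with the same photons.

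Several responses to an unknown position have been studied. A misaligned sorter loses much of its advantage~\cite{Almeida2021}, and two-stage receivers recover it by estimating the centroid first~\cite{Tsang2016,Grace2020}. Zeros of the PSF help without any alignment~\cite{Paur2018,Paur2019}. Darekar et al.~\cite{Darekar2026} recently showed that they make the Bhattacharyya distance of direct imaging cubic, rather than quartic, in the separation. Two-photon interference~\cite{Parniak2018} and collective spectrum measurements~\cite{Almeida2025} also need no alignment. These works evaluate particular measurements. We know of no matching lower bounds for the whole class of nonadaptive, or of adaptive, receivers in this testing problem.

In this paper we add the position to the unknown parameters and optimize over each class of receivers. Every photon used for alignment is counted.

\medskip
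\noindent\textbf{Contributions and scope.}
We work in one dimension with ideal detectors, under the assumptions on the PSF and the prior stated in Sec.~\ref{sec:setup}.

First, at a fixed significance level, we find the order of the optimal error for nonadaptive, adaptive and collective receivers, uniformly in the position uncertainty $\delta$. For the Gaussian PSF we do the same for direct imaging and fixed-axis SPADE. The aligned error rates of Ref.~\cite{Kariya2026} are the case $\delta=0$. At fixed $\delta>0$ their logarithmic distinction is replaced by three different powers: $n^{-1/4}$ for these two receivers, $n^{-1/3}$ for the best nonadaptive receiver, and $n^{-1/2}$ with feedback.

Second, for $\delta\gg n^{-1/2}$, we find the leading constant of the optimum over all quantum measurements.

Third, for small significance levels $\alpha\ge1/n$ and $n\delta^2\gg\log(1/\alpha)$, we find the leading constant of the optimum over all separable measurements, and we construct an adaptive receiver that attains it. This optimum exceeds the collective one by a factor of order $\sqrt{\log(1/\alpha)}$. Separations between individual and collective purity tests are known in high dimension~\cite{Chen2021}. The one found here is caused by the false-alarm constraint and occurs in an effectively two-dimensional state space.

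\section{Problem setup and known-position benchmarks}
\label{sec:setup}

Let $\psi\in L^2(\mathbb R)$ be the normalized amplitude PSF. We assume that the momentum $P=-i\,d/dy$ has a finite fourth moment in the state $\psi$, which holds for the Gaussian and sinc PSFs. We choose the unit of length so that $\Var P=1$. For a Gaussian intensity profile of standard deviation $\sigma$, this unit is $2\sigma$.

A photon from a source at $x$ is in the state $\psi_x=e^{-ix(P-\langle P\rangle)}\psi$. With primes denoting $x$-derivatives, $\psi_x$ and $\psi_x'$ are orthonormal, and $\|\psi_x''\|$ is a finite constant. The $n$ photons occupy distinct temporal modes, and the hypotheses are
\begin{align}
H_0&:\ \proj{\psi_x}^{\otimes n},\\
H_1&:\ \rho^{\otimes n},\qquad \rho=(1-\epsilon)\proj{\psi_x}+\epsilon\proj{\psi_{x+s}}.
\end{align}
In both cases the observer knows only that $|x|\le\delta$, where $\delta\in[0,1]$ may depend on $n$.

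Under $H_1$ we take $x$ uniform on $[-\delta,\delta]$, with $x=0$ if $\delta=0$. Independently, $(\epsilon,s)$ has a density $\phi$ on
\[
W=[0,A]\times[-B,B],\qquad 0<A\le\tfrac12,\quad 0<B<\infty.
\]
We assume that $\phi$ is continuous on $W$ and that $\phi(0,0)>0$. These assumptions on $\psi$ and $\phi$ hold throughout. The centroid and variance of the source pair, and the prior constant, are
\begin{equation}
m=x+\epsilon s,\qquad v=\epsilon(1-\epsilon)s^2,\qquad
C_\phi=\int_0^A\frac{\phi(\epsilon,0)}{\sqrt{\epsilon(1-\epsilon)}}\,d\epsilon .
\end{equation}

Binary SPADE with axis $y$ is the measurement $\{\proj{\psi_y},\,1-\proj{\psi_y}\}$. We call its second outcome a \emph{click}. A single source at $x$ clicks with probability $\ell(y-x)$, where $\ell(y)=1-|\langle\psi_0|\psi_y\rangle|^2$.

For the Gaussian PSF, direct imaging of a source at $x$ returns a sample from $\mathcal N(x,1/4)$. Full Hermite--Gaussian SPADE about the origin returns a Poisson mode label of mean $x^2$. At $\delta=0$ the Kullback--Leibler functions of these two receivers are locally of order $\epsilon^2s^2$ and $\epsilon s^2$. Both have real log canonical threshold $1/2$, with multiplicities two and one, and the resulting errors are~\cite{Kariya2026}
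\begin{equation}
\beta_n^{\rm DI}\asymp n^{-1/2}\log n,\qquad \beta_n^{\rm SPADE}\asymp n^{-1/2}.
\label{eq:benchmark}
\end{equation}

\section{Testing quantities and receiver classes}

A test is an operator $0\le T\le1$ on the $n$ photons, representing rejection of $H_0$. It has level $\alpha$ if
\[
\langle\psi_x^{\otimes n}|T|\psi_x^{\otimes n}\rangle\le\alpha\qquad\text{for every }|x|\le\delta .
\]
We call $\Tr[\rho^{\otimes n}(1-T)]$ its \emph{miss probability}. For a class $\mu$ of receivers, define
\begin{equation}
\beta_n^\mu=\beta_n^\mu(\alpha,\delta):=\inf_T\ \E_{x,\epsilon,s}\Tr[\rho^{\otimes n}(1-T)],
\end{equation}
where the infimum is over the level-$\alpha$ tests available in the class. At $\delta=0$ this is the prior-mixture error of Ref.~\cite{Kariya2026}.

Receivers may use auxiliary randomness and may depend on $n,\alpha,\delta,\psi,\phi$. Outcome spaces are standard Borel spaces. We consider the following classes.
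\begin{itemize}
\item DI and SPADE: all photons are directly imaged, or all are sorted into Hermite--Gaussian modes about the origin. The outcomes are processed arbitrarily.
\item NA (nonadaptive): each photon is measured with its own arbitrary positive operator-valued measure (POVM). All $n$ POVMs are chosen before any outcome is seen.
\item AD (adaptive): the POVM for each photon may depend on the earlier outcomes.
\item SEP (separable): the compressions of $T$ and $1-T$ to any tensor product of finite-dimensional single-photon subspaces are finite sums of tensor products of positive operators.
\item Q: all tests.
\end{itemize}
We have $\mathrm{DI},\mathrm{SPADE}\subset\mathrm{NA}\subset\mathrm{AD}\subset\mathrm{SEP}\subset\mathrm Q$. For $\mathrm{AD}\subset\mathrm{SEP}$, note that a compressed adaptive test is an integral of products of positive matrices, and that these products generate a closed convex cone. For the same reason SEP contains protocols with several rounds of local measurement and classical communication.

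Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\psi$, $W$ and $\phi$, and in Theorem~\ref{thm:rates} also on $\alpha$. They never depend on $n$ or $\delta$. The symbol $\asymp$ denotes two-sided bounds with such constants.

\section{Main results}

We first give the order of the error in every class, and then the leading constants for collective and separable receivers. The proofs are in the appendices.

\subsection{Fixed significance level: from known to unknown position}

\begin{theorem}\label{thm:rates}
Fix $0<\alpha<1$. The following hold for all sufficiently large $n$, uniformly in $0\le\delta\le1$.

(a) For every PSF allowed in Sec.~\ref{sec:setup},
\begin{equation}
\beta_n^{\rm NA}\asymp n^{-1/2}+\Bigl(\frac\delta n\Bigr)^{1/3},\qquad
\beta_n^{\rm AD}\asymp\beta_n^{\rm SEP}\asymp\beta_n^{\rm Q}\asymp n^{-1/2}.
\end{equation}

(b) For the Gaussian PSF, with $\Delta_n=\min\{\delta+n^{-1/2},\,n^{-1/4}\}$,
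\begin{equation}
\beta_n^{\rm DI}\asymp\Delta_n\log\frac{e}{\sqrt n\,\Delta_n^2},\qquad
\beta_n^{\rm SPADE}\asymp\Delta_n .
\end{equation}
\end{theorem}

The orders in the three regimes are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline\hline
Receiver & $\delta\le n^{-1/2}$ & $n^{-1/2}\le\delta\le n^{-1/4}$ & $n^{-1/4}\le\delta\le1$\\
\hline
DI (Gaussian) & $n^{-1/2}\log n$ & $\delta\log[e/(\sqrt n\,\delta^2)]$ & $n^{-1/4}$\\
SPADE (Gaussian) & $n^{-1/2}$ & $\delta$ & $n^{-1/4}$\\
NA & $n^{-1/2}$ & $(\delta/n)^{1/3}$ & $(\delta/n)^{1/3}$\\
AD, SEP, Q & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
\hline\hline
\end{tabular}
\end{center}
The first regime contains Eq.~\eqref{eq:benchmark}. The logarithmic advantage of fixed-axis SPADE over direct imaging shrinks as $\delta$ grows, and it is gone at $\delta\asymp n^{-1/4}$. A nonadaptive receiver can reach the quantum-optimal order if and only if $\delta=O(n^{-1/2})$.

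The nonadaptive rate is attained by directly imaging half of the photons and dividing the rest among about $(n\delta^2)^{1/3}$ equally spaced sorter axes. The matching lower bound rests on Lemma~\ref{lem:cubic} of Appendix~\ref{app:rates}. For every single-photon POVM, the squared Hellinger distance between a close pair and a single source at its centroid, integrated over the centroid, is $O(|s|^3)$. After this averaging, therefore, no fixed measurement improves on the cubic order that Refs.~\cite{Paur2018,Paur2019,Darekar2026} obtain from zeros of the PSF.

\subsection{Collective receivers: the leading constant}

\begin{theorem}\label{thm:Q}
Let $\delta\in(0,1]$ and $\alpha\in[0,1)$ depend on $n$, with $n\delta^2\to\infty$ and $\limsup\alpha<1$. Then
\begin{equation}
\beta_n^{\rm Q}=(1+o(1))\,(1-\alpha)\,C_\phi\sqrt{\frac\pi n}.
\end{equation}
\end{theorem}

The optimum is attained by projecting onto the symmetric subspace of the $n$ photons. This is the standard purity test~\cite{Barenco1997,Matsumoto2010}, and it is a coarse graining of the spectrum measurement in Ref.~\cite{Almeida2025}. It accepts every pure state. The theorem shows that nothing is gained at leading order from knowing that the null state lies on a short arc of the curve $x\mapsto\psi_x$.

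For comparison, perfectly aligned SPADE at $\delta=0$ has error
\[
(1-\alpha)\int_W[1-\epsilon\ell(s)]^n\phi\,d\epsilon\,ds
\sim(1-\alpha)\sqrt{\frac\pi n}\int_0^A\frac{\phi(\epsilon,0)}{\sqrt\epsilon}\,d\epsilon .
\]
A collective receiver with no alignment at all is thus asymptotically within a factor $(1-A)^{-1/2}$ of it.

\subsection{Small significance level: the separable optimum}

An adaptive receiver aims at an estimated position, so it occasionally mistakes its own pointing error for a companion. The next theorem gives the exact cost of making such false alarms rare.

\begin{theorem}\label{thm:sep}
Let $\delta\in(0,1]$ and $\alpha$ depend on $n$, and put $L=\log(1/\alpha)$. Suppose that $1/n\le\alpha\to0$ and $n\delta^2/L\to\infty$. Then, for both $\mu=\mathrm{AD}$ and $\mu=\mathrm{SEP}$,
\begin{equation}
\beta_n^\mu=(1+o(1))\,2C_\phi\sqrt{\frac{L}{\kappa n}},\qquad
\kappa=\frac32\log3\approx1.648 .
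\end{equation}
Consequently $\beta_n^{\rm SEP}/\beta_n^{\rm Q}\sim2\sqrt{L/(\pi\kappa)}\to\infty$.
\end{theorem}

The leading term of the ratio depends neither on the PSF nor on the prior. The optimal receiver uses the probability measure
\begin{equation}
\nu_0(du)=\frac{\sqrt{3-u^2}}{\pi(1+u^2)}\,du,\qquad |u|\le\sqrt3 .
\label{eq:dither}
\end{equation}
Its normalization follows from $\int_{-b}^b\sqrt{b^2-u^2}\,(1+u^2)^{-1}du=\pi(\sqrt{1+b^2}-1)$.

Fix $0<\eta<1/4$ and a large constant $K$, and put $k=\lfloor\eta n\rfloor$ and $N=n-2k$. The receiver has three stages.
\begin{enumerate}
\item Image $k$ photons directly and form the centroid estimate $\hat m$ of Appendix~\ref{app:tools}.
\item Measure $k$ photons by binary SPADE with axis $\hat m$, obtaining $J$ clicks. Reject $H_0$ if $J>KL$, and accept it if $J=0$. Otherwise set $t=\sqrt{J/k}$ and continue.
\item Draw $u_1,\dots,u_N$ independently from $\nu_0$. Measure the $i$th remaining photon by binary SPADE with axis $\hat m+tu_i$. Reject $H_0$ if $\inf_{h\in\mathbb R}Z(h)>L+2$, where
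\begin{equation}
Z(h)=\sum_{i:\ \text{click}}\log\frac{1+u_i^2}{(u_i-h)^2}+Nt^2(h^2-1).
\label{eq:Z}
\end{equation}
\end{enumerate}
The constant of Theorem~\ref{thm:sep} is reached as $\eta\to0$.

The axis is displaced on purpose. A sorter held at the centroid sees the same leading click rate from the pair as from a single source at distance $\sqrt v$. Moving the axis on that scale separates the two explanations. The statistic $Z(h)$ is the Poisson log-likelihood ratio against a single source at $\hat m+th$.

Estimating the alternative and then randomizing the experiment against the least favorable null is Chernoff's idea~\cite{Chernoff1959}. Controlling the level by minimizing a split-sample likelihood ratio over the null follows Ref.~\cite{Wasserman2020}. The work specific to our problem is to solve the resulting minimax problem over all measurements. It reduces to a problem in logarithmic potential theory~\cite{SaffTotik1997}, in which $(1+u^2)\nu_0$ is a semicircle distribution. Appendix~\ref{app:potential} verifies the solution and its dual directly.

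\section{Conclusion}

With the source position known, SPADE and direct imaging differ by a logarithm in prior-averaged error. With a fixed position uncertainty and a Gaussian PSF, both have error of order $n^{-1/4}$. The best nonadaptive design gives $n^{-1/3}$, and one round of feedback restores $n^{-1/2}$. In the regime of Theorem~\ref{thm:sep}, only a nonseparable measurement can remove the remaining factor $\sqrt{\log(1/\alpha)}$.

We have not determined the leading constant for nonadaptive receivers, or that for adaptive receivers at a fixed $\alpha$. Crosstalk, background counts and two-dimensional scenes are also outside the present analysis.

\appendix

\section{Local approximation and elementary estimates}
\label{app:tools}

\paragraph*{Click probabilities.}
Let $P_1,P_2$ be independent samples of the momentum. Then $\ell(y)=\E[1-\cos(y(P_1-P_2))]$, so
\begin{equation}
y^2-Cy^4\le\ell(y)\le y^2 .
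\label{eq:ell}
\end{equation}
Since $P_1-P_2$ has a density, $\ell(y)>0$ for $y\ne0$. Hence $\ell(y)\ge cy^2$ for $|y|\le1+B$.

The eigenvalues $\lambda_+\ge\lambda_-$ of $\rho$ on the span of the two source states satisfy $\lambda_++\lambda_-=1$ and
\begin{equation}
\lambda_+\lambda_-=\tfrac12(1-\Tr\rho^2)=\epsilon(1-\epsilon)\ell(s).
\label{eq:eig}
\end{equation}
Under $H_1$, the click probability at \emph{any} axis is therefore at least $\lambda_-\ge cv\ge c\epsilon s^2/2$.

If $J$ is binomial with parameters $(N,p)$, then $\E e^{-J}\le e^{-Np/2}$. For $K\ge0$ this gives the first of the two bounds
\begin{equation}
\PP(J\le K)\le\min\{1,e^{K-Np/2}\},\qquad
\int_0^A\!d\epsilon\int_{\mathbb R}\!ds\,\min\{1,e^{K-cN\epsilon s^2}\}\le C\sqrt{\frac{K+1}N}.
\label{eq:count}
\end{equation}
The second follows by rescaling $s$, because $\epsilon^{-1/2}$ is integrable.

\paragraph*{Centroid estimate.}
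The function $g(x)=\int\arctan(x+y)|\psi(y)|^2dy$ has bounded second derivative, and $g'\ge c$ on $I=[-1-B,1+B]$. Given $k$ direct-imaging outcomes, average their arctangents, project the average onto $g(I)$, and apply $g^{-1}$. Call the result $\hat m$. The average has expectation $(1-\epsilon)g(x)+\epsilon g(x+s)=g(m)+O(v)$. Hoeffding's inequality gives
\begin{equation}
\PP(|\hat m-m|>Cv+r)\le2e^{-ckr^2}\qquad(r>0).
\label{eq:centroid}
\end{equation}
Under $H_0$ this holds with $m=x$ and $v=0$. In particular $\E(\hat m-x)^2\le C/k$ there.

\paragraph*{Qubit approximation.}
Let $d_{\rm B}$ be the Bures distance, the least norm distance between purifications of two states. For every $n$-photon operator $0\le E\le1$,
\begin{equation}
\Bigl|\sqrt{\Tr\rho_1^{\otimes n}E}-\sqrt{\Tr\rho_2^{\otimes n}E}\Bigr|\le\sqrt n\,d_{\rm B}(\rho_1,\rho_2).
\label{eq:bures}
\end{equation}
To see this, take optimal purifications, with overlap $F\ge0$. Their $n$th tensor powers are at squared distance $2(1-F^n)\le2n(1-F)$. Now apply $\sqrt E$ and the triangle inequality. The two probabilities themselves differ by at most twice the right side of Eq.~\eqref{eq:bures}.

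Define
\[
\tau_{m,v}=\frac{\proj{\psi_m}+v\proj{\psi_m'}}{1+v},\qquad
\xi_{m,y}=\frac{\psi_m+y\psi_m'}{\sqrt{1+y^2}} .
\]
Identifying unit vectors with pure states, we have
\begin{equation}
d_{\rm B}(\rho,\psi_x)\le|s|,\qquad
d_{\rm B}(\psi_{m+y},\xi_{m,y})\le Cy^2,\qquad
d_{\rm B}(\rho,\tau_{m,v})\le Cs^2 .
\label{eq:qubit}
\end{equation}
The first bound follows from $\|\psi_{x+s}-\psi_x\|\le|s|$, and the second from Taylor's formula. For the third, let $e_0,e_1$ be orthonormal. The vector
\[
[(1-\epsilon)\psi_x+\epsilon\psi_{x+s}]\otimes e_0+\sqrt{\epsilon(1-\epsilon)}\,(\psi_{x+s}-\psi_x)\otimes e_1
\]
purifies $\rho$. Expanded about $m$, it equals $\psi_m\otimes e_0\pm\sqrt v\,\psi_m'\otimes e_1+O(s^2)$. The leading part purifies $\tau_{m,v}$ up to a normalization factor $1+O(v)$.

\paragraph*{Two-point bound.}
Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Total variation distance is at most $H$. Also, $H^2$ is subadditive over independent observations and is at most the $\chi^2$ divergence. Suppose that all photons are measured with one POVM, with outcome laws $p_\rho$ and $p_y$ under $\rho$ and $\psi_y$. If
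\begin{equation}
n\chi^2(p_\rho\|p_y)\le(1-\alpha)^2/4\quad\text{for some }|y|\le\delta,
\label{eq:twopoint}
\end{equation}
then every level-$\alpha$ test based on the outcomes has miss probability at least $(1-\alpha)/2$ at $\rho$.

In the lower bounds of Theorem~\ref{thm:rates} we restrict the prior integral to a smaller rectangle of the same form as $W$, on which $\phi\ge c$. In the upper bounds we use only $\phi\le C$.

\section{Rates for general receivers: proof of Theorem~\ref{thm:rates}(a)}
\label{app:rates}

\subsection*{Adaptive and collective receivers}

Suppose that $|s|\le\sqrt{1-\alpha}/(2\sqrt n)$. By Eq.~\eqref{eq:bures} and the first bound in Eq.~\eqref{eq:qubit}, every level-$\alpha$ test has miss probability at least $(1-\alpha)/4$. Hence $\beta_n^{\rm Q}\ge cn^{-1/2}$.

For the upper bound, form $\hat m$ from $\lfloor n/2\rfloor$ photons and measure the rest by binary SPADE with axis $\hat m$. Under $H_0$ the number $J$ of clicks satisfies $\E J\le n\E(\hat m-x)^2\le C$. By Markov's inequality, rejecting when $J>C/\alpha$ has level $\alpha$. Equation~\eqref{eq:count} then gives $\beta_n^{\rm AD}\le Cn^{-1/2}$.

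\subsection*{Nonadaptive upper bound}

Divide $[-\delta,\delta]$ into $M=\max\{1,\lceil(n\delta^2)^{1/3}\rceil\}$ equal cells. Measure $N=\lfloor n/(2M)\rfloor$ photons by binary SPADE at the center of each cell, and use $\lfloor n/2\rfloor$ further photons to form $\hat m$. All these measurements are fixed in advance.

Afterwards, let $y$ be the center nearest to $\hat m$, and let $J$ be the number of clicks at $y$. Under $H_0$ we have $|y-x|\le\delta/M+2|\hat m-x|$, so
\[
\E J\le CN\Bigl(\frac{\delta^2}{M^2}+\frac1n\Bigr)\le C .
\]
Reject when $J>C/\alpha$. The choice of $y$ is independent of the sorted photons, so Eq.~\eqref{eq:count} applies conditionally on $y$. It gives
\[
\beta_n^{\rm NA}\le CN^{-1/2}\le C\bigl[n^{-1/2}+(\delta/n)^{1/3}\bigr].
\]

\subsection*{Nonadaptive lower bound}

\begin{lemma}\label{lem:cubic}
For a single-photon POVM, let $p_{m,v}$ and $p_m$ be the outcome laws under $\tau_{m,v}$ and $\psi_m$. For $0<v\le1$,
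\[
\int_{-1}^1H^2(p_{m,v},p_m)\,dm\le Cv^{3/2},
\]
where $C$ depends only on $\|\psi_0''\|$.
\end{lemma}

\begin{proof}
By Naimark's theorem and the spectral theorem, the POVM is a coarse graining of one whose outcome density in a pure state $\chi$ is $|V\chi|^2$, where $V$ is an isometry into some $L^2(\Omega)$. Coarse graining cannot increase $H$, so we may assume this form.

Put $f(m,\omega)=(V\psi_m)(\omega)$. By Fubini's theorem we may choose $f$ so that, for almost every $\omega$, it has two square-integrable derivatives in $m$ on $[-1,1]$, given by $V\psi_m'$ and $V\psi_m''$. Then $p_m=|f|^2$ and $p_{m,v}=(|f|^2+v|f'|^2)/(1+v)$.

Dropping the denominator $1+v$ changes $\sqrt{p_{m,v}}$ by at most $v/2$ in $L^2(\Omega)$. Also $(\sqrt{a^2+b^2}-a)^2\le b^4/(a^2+b^2)$ for $a,b\ge0$, with the convention $0/0=0$. Therefore
\begin{equation}
H^2(p_{m,v},p_m)\le\frac{v^2}2+2v^2\int_\Omega\frac{|f'|^4}{|f|^2+v|f'|^2}\,d\omega .
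\label{eq:H}
\end{equation}
By the Cauchy--Schwarz inequality, the integrand is at most the sum of the same expression for the real and the imaginary part of $f$. Let $F$ be either part, and put $t=\sqrt v$.

Define $G(a,b)=b^2\arctan[a/(tb)]$ for $b\ne0$, and $G(a,0)=0$. For $b\ne0$,
\[
\partial_aG=\frac{tb^3}{a^2+t^2b^2},\qquad
\partial_bG=2b\arctan\frac a{tb}-\frac{tab^2}{a^2+t^2b^2}.
\]
Thus $|G|\le\pi b^2/2$, $|\partial_aG|\le|b|/t$ and $|\partial_bG|\le4|b|$, which shows that $G$ is $C^1$ on $\mathbb R^2$. Integrating the derivative of the absolutely continuous function $m\mapsto G(F,F')$ yields
\[
t\int_{-1}^1\frac{F'^4}{F^2+t^2F'^2}\,dm
\le\frac\pi2\bigl[F'(1)^2+F'(-1)^2\bigr]+4\int_{-1}^1|F'F''|\,dm .
\]
Sum over the two parts and integrate over $\omega$. Since $V$ is an isometry and $\|\psi_m'\|=1$, the right side becomes at most $\pi+8\|\psi_0''\|$. Substitution into Eq.~\eqref{eq:H} proves the lemma.
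\end{proof}

For $\delta<n^{-1/2}$ the required bound follows from $\beta_n^{\rm NA}\ge\beta_n^{\rm Q}$. Let $\delta\ge n^{-1/2}$, and take $|s|\le\gamma(\delta/n)^{1/3}$ with a small constant $\gamma\le1$. Then $|s|\le\delta$, so $m$ is uniform on an interval of length $2\delta$ that contains $[-\delta/2,\delta/2]$.

For each $m\in[-\delta/2,\delta/2]$, a level-$\alpha$ test accepts $\psi_m^{\otimes n}$ with probability at least $1-\alpha$. Replace $\psi_m$ first by $\tau_{m,v}$ and then by $\rho$. The miss probability is at least
\[
1-\alpha-\E\Bigl[\sum_{i=1}^nH^2\bigl(p^{(i)}_{m,v},p^{(i)}_m\bigr)\Bigr]^{1/2}-C\sqrt n\,s^2 ,
\]
where $(i)$ labels the POVM used for photon $i$, and the expectation is over any random choice of the POVMs. By Jensen's inequality and Lemma~\ref{lem:cubic}, the average of this quantity over $m\in[-\delta/2,\delta/2]$ is at least
\[
1-\alpha-C(nv^{3/2}/\delta)^{1/2}-C\sqrt n\,s^2\ge1-\alpha-C\gamma^{3/2}-C\gamma^2 .
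\]
This exceeds $(1-\alpha)/2$ for small $\gamma$. The values of $(\epsilon,s)$ under consideration have prior mass at least $c(\delta/n)^{1/3}$. This completes the proof of part (a).

\section{Gaussian direct imaging and SPADE: proof of Theorem~\ref{thm:rates}(b)}

Let $X$ equal $x$ with probability $1-\epsilon$ and $x+s$ with probability $\epsilon$. Let $X'$ be an independent copy.

\subsection*{Direct imaging}

Put $a=\delta+n^{-1/2}$, $b=n^{-1/2}$ and $\epsilon_0(s)=\min\{a/|s|,\,b/s^2\}$. We show that
\begin{equation}
\beta_n^{\rm DI}\asymp\int_0^B\min\{1,\epsilon_0(s)\}\,ds\asymp\Delta_n\log\frac{e}{\sqrt n\,\Delta_n^2}.
\label{eq:volume}
\end{equation}
The second relation holds for any fixed $B>0$. If $a\ge\sqrt b$, the integrand is $\min\{1,b/s^2\}$ and the integral is of order $\sqrt b=n^{-1/4}$. This is the familiar rate for two-component mixtures~\cite{Chen1995}. If $a<\sqrt b$, the integrand equals $1$ on $[0,a]$, $a/s$ on $[a,b/a]$, and $b/s^2$ beyond. Since $b/a\le1$, the integral is then of order $a[1+\log(b/a^2)]$.

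For the upper bound, the sample mean and the unbiased sample variance have expectations $m$ and $1/4+v$, and variances at most $C/n$. Reject if the absolute sample mean exceeds $\delta+Cb$ or the sample variance exceeds $1/4+Cb$. By Chebyshev's inequality this has level $\alpha$ for large $C$. The same inequality bounds the miss probability by
\[
C\min\Bigl\{1,\frac{a^2}{\epsilon^2s^2},\frac{b^2}{\epsilon^2s^4}\Bigr\}=C\min\{1,\epsilon_0(s)^2/\epsilon^2\}.
\]
Its integral over $\epsilon$ is at most $C\min\{1,\epsilon_0(s)\}$.

For the lower bound, take $|x|\le\delta/2$ and $\epsilon\le\gamma\epsilon_0(s)$, with a small constant $\gamma\le1/2$. Let $y$ be the point of $[-\delta,\delta]$ nearest to $m$. Then $|m-y|\le\gamma b$ and $v\le\gamma b$. A Gaussian integral, together with $e^z\le1+z+Cz^2$ on bounded sets, gives
\[
\chi^2(p_\rho\|p_y)=\E e^{4(X-y)(X'-y)}-1\le4(m-y)^2+C[v+(m-y)^2]^2\le C\gamma^2/n .
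\]
So Eq.~\eqref{eq:twopoint} holds for small $\gamma$. The prior mass of these parameters is at least a constant times the integral in Eq.~\eqref{eq:volume}.

\subsection*{Fixed-axis SPADE}

Given $\Lambda=X^2$, a mode label is Poisson with mean $\Lambda$. Let $q_1,\dots,q_n$ be the labels and $S=\sum_iq_i$. We give one test for each term in the minimum defining $\Delta_n$.

The first test rejects when $S>n\delta^2/\alpha$. It has level $\alpha$ by Markov's inequality; if $\delta=0$, then $S=0$ under $H_0$. Under $H_1$, $S$ is at least the number of nonzero labels, which is binomial with success probability at least $c\epsilon(x+s)^2$. Equation~\eqref{eq:count}, after a shift of $s$, gives
\[
\beta_n^{\rm SPADE}\le C(\delta+n^{-1/2}).
\]

The second is the classical test for Poisson overdispersion. It uses
\[
U=\sum_iq_i(q_i-1)-\frac{S(S-1)}n=\frac1n\sum_{i<j}g(q_i,q_j),\qquad
g(q,q')=q(q-1)+q'(q'-1)-2qq' .
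\]
Under $H_0$ and given $S$, the labels are the occupation numbers of $S$ balls placed independently and uniformly in $n$ boxes. The sum $\sum_iq_i(q_i-1)$ is twice the number of pairs of balls sharing a box. The indicators of these pairs are pairwise independent, with mean $1/n$. Hence $\E(U|S)=0$ and $\Var(U|S)\le2S(S-1)/n$. Rejecting when
\[
U>\Theta:=\sqrt{2S(S-1)/(n\alpha)}
\]
therefore has level $\alpha$ for every $x$.

Under $H_1$, let $r$ and $R$ be the smaller and the larger of $|s|$ and $|2x+s|$. Then $R=|x|+|x+s|$ is bounded and $\Lambda\le R^2$. We also have $\Var\Lambda=\epsilon(1-\epsilon)r^2R^2$. Poisson moments give $\E g=2\Var\Lambda$, $\E g^2\le CR^4$ and $\E S(S-1)\le n^2R^4$. Terms of $U$ with disjoint indices are independent, so
\[
\E U=(n-1)\epsilon(1-\epsilon)r^2R^2,\qquad \Var U\le CnR^4,\qquad \E\Theta^2\le CnR^4 .
\]
The miss probability is at most
\[
\PP(U\le\tfrac12\E U)+\PP(\Theta\ge\tfrac12\E U)\le\frac{C}{n\epsilon^2r^4}.
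\]
Since $\int_{\mathbb R}\min\{1,(n\epsilon^2r^4)^{-1}\}\,ds\le Cn^{-1/4}\epsilon^{-1/2}$ for every $x$, we obtain $\beta_n^{\rm SPADE}\le Cn^{-1/4}$.

For the lower bound we may assume $\delta\ge n^{-1/2}$, since otherwise the bound on $\beta_n^{\rm Q}$ suffices. Take $x\in[\delta/4,\delta/2]$ and $|s|\le\gamma\Delta_n$, with $\gamma\le1/16$. Since $\Delta_n\le2\delta$, both $X$ and $y:=\sqrt{\E X^2}$ lie in $[\delta/8,5\delta/8]$. Summing the Poisson series gives
\[
\chi^2(p_\rho\|p_y)=\E\exp\frac{(X^2-y^2)(X'^2-y^2)}{y^2}-1 .
\]
The exponent has mean zero. Its absolute value is at most $Cs^2$, because $|X^2-y^2|\le C\delta|s|$. Thus $\chi^2\le Cs^4\le C\gamma^4/n$, and Eq.~\eqref{eq:twopoint} holds for small $\gamma$. These parameters have prior mass at least $c\Delta_n$. This completes the proof of Theorem~\ref{thm:rates}.

\section{The collective constant: proof of Theorem~\ref{thm:Q}}

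Write $s=z/\sqrt n$. For the upper bound, take $1-T=(1-\alpha)\Pi$, where $\Pi$ projects onto the symmetric subspace. This test has level $\alpha$. In the occupation-number basis built from the eigenvectors of $\rho$,
\[
\Tr\rho^{\otimes n}\Pi=\sum_{j=0}^n\lambda_+^{n-j}\lambda_-^j .
\]
For fixed $(\epsilon,z)$, Eqs.~\eqref{eq:ell} and \eqref{eq:eig} give $n\lambda_-\to\epsilon(1-\epsilon)z^2$. The sum therefore tends to $e^{-\epsilon(1-\epsilon)z^2}$. It is at most $2e^{-n\lambda_-}$ if $\lambda_-\le1/3$, and at most $(n+1)(2/3)^n$ otherwise. In both cases it is at most $Ce^{-c\epsilon z^2}$ on $W$, and this function is integrable over $[0,A]\times\mathbb R$. Dominated convergence gives
\begin{equation}
\limsup\frac{\sqrt n\,\beta_n^{\rm Q}}{1-\alpha}\le\int_0^A\!d\epsilon\int_{\mathbb R}\!dz\,\phi(\epsilon,0)e^{-\epsilon(1-\epsilon)z^2}=\sqrt\pi\,C_\phi .
\label{eq:Qlimit}
\end{equation}

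For the lower bound, fix $(\epsilon,z)$. Since $n\delta^2\to\infty$, the probability over $x$ that $|m|\le\delta$ tends to one. We have the operator inequality $\tau_{m,v}^{\otimes n}\ge(1+v)^{-n}\proj{\psi_m}^{\otimes n}$. Together with Eqs.~\eqref{eq:bures} and \eqref{eq:qubit}, it shows that for $|m|\le\delta$ every level-$\alpha$ test satisfies
\[
\Tr[\rho^{\otimes n}(1-T)]\ge(1-\alpha)(1+v)^{-n}-C\sqrt n\,s^2=(1-\alpha)e^{-\epsilon(1-\epsilon)z^2}-o(1).
\]
Fatou's lemma gives the lower bound matching Eq.~\eqref{eq:Qlimit}.

\section{Two logarithmic potentials}
\label{app:potential}

Let $\nu=(1+u^2)\nu_0$, so that $\nu(du)=\pi^{-1}\sqrt{3-u^2}\,du$ on $[-\sqrt3,\sqrt3]$. Part (a) below is used for the receiver, and part (b) for the converse.

\begin{lemma}\label{lem:potential}
(a) For every real $h$,
\begin{equation}
\int\log\frac{1+u^2}{(u-h)^2}\,\nu(du)+h^2-1\ge\kappa .
\label{eq:primal}
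\end{equation}
(b) There is a probability measure $\varpi$ on $[-\sqrt3,\sqrt3]$ with $\int h^2\varpi(dh)=1-\frac12\log3$ such that, for all $(a,b)\in\mathbb C^2\setminus\{0\}$,
\begin{equation}
\int\log|a+hb|^2\,\varpi(dh)\ge\log(|a|^2+|b|^2)-2(\log3)\,\frac{|b|^2}{|a|^2+|b|^2}.
\label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
Write a complex number as $z=\frac{\sqrt3}2(\zeta+\zeta^{-1})$ with $0<|\zeta|\le1$. The interval $[-\sqrt3,\sqrt3]$ corresponds to $|\zeta|=1$, and the rest of the real line to real $\zeta$. The factorization $z-\sqrt3\cos\theta=\frac{\sqrt3}{2\zeta}(1-\zeta e^{i\theta})(1-\zeta e^{-i\theta})$ gives
\begin{equation}
\log|z-\sqrt3\cos\theta|^2=2\log\frac{\sqrt3}{2|\zeta|}-4\re\sum_{j\ge1}\frac{\zeta^j}j\cos j\theta ,
\label{eq:fourier}
\end{equation}
with convergence in $L^2([0,\pi],d\theta)$.

(a) Under $u=\sqrt3\cos\theta$, the measure $\nu$ becomes $\frac3{2\pi}(1-\cos2\theta)\,d\theta$. Hence
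\[
\int\log|z-u|^2\,\nu(du)=3\log\frac{\sqrt3}{2|\zeta|}+\frac32\re\zeta^2 .
\]
At $z=i$ we have $\zeta=-i/\sqrt3$, so $\int\log(1+u^2)\,\nu(du)=3\log\frac32-\frac12$. Now take $z=h$ and use $h^2=\frac32+\frac34\re(\zeta^2+\zeta^{-2})$. The left side of Eq.~\eqref{eq:primal} equals
\[
\tfrac32\log3+3\log|\zeta|+\tfrac34\re(\zeta^{-2}-\zeta^2).
\]
This is $\kappa$ when $|\zeta|=1$. For $\zeta=\pm e^{-r}$ with $r>0$, it is $\kappa+\frac32\sinh2r-3r\ge\kappa$.

(b) Let $\varpi$ be the law of $\sqrt3\cos\theta$, where $\theta\in[0,\pi]$ has density $g(\theta)/\pi$ with
\[
g(\theta)=1+2\sum_{j\ge1}\Bigl(-\frac13\Bigr)^j(1+j\log3)\cos2j\theta .
\]
This is a probability density, because with $y=e^{2i\theta}/3$,
\[
g=\re\frac{1-y}{1+y}-2(\log3)\re\frac y{(1+y)^2}\ge\frac{\frac89-\frac23\log3}{|1+y|^2}>0 .
\]
The measure $\varpi$ is symmetric, and its second moment is $\frac32[1-\frac13(1+\log3)]=1-\frac12\log3$. Integrating Eq.~\eqref{eq:fourier} and summing the series, we find
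\[
\Phi(z):=\int\log|z-h|^2\,\varpi(dh)=\log\frac{|3+\zeta^2|^2}{4|\zeta|^2}+(\log3)\re\frac{\zeta^2-3}{\zeta^2+3}.
\]

Equation~\eqref{eq:dual} is trivial for $b=0$. For $b\ne0$, put $z=-a/b$. The claim becomes
\begin{equation}
\Phi(z)-\log(1+|z|^2)+\frac{2\log3}{1+|z|^2}\ge0 .
\label{eq:obstacle}
\end{equation}
By symmetry, $\Phi(z)=\int\log|z^2-h^2|\,\varpi(dh)\ge\Phi(|z|)$. It is therefore enough to treat real $z\ge0$.

For $z\le\sqrt3$ we have $|\zeta|=1$ and $|3+\zeta^2|^2=4(1+z^2)$. We also have $\re[(\zeta^2-3)/(\zeta^2+3)]=-2/(1+z^2)$. So Eq.~\eqref{eq:obstacle} holds with equality.

For $z>\sqrt3$ we have $0<\zeta<1$ and $1+z^2=(3+\zeta^2)(1+3\zeta^2)/(4\zeta^2)$. Define $r\in(0,\log3)$ by $e^r=(3+\zeta^2)/(1+3\zeta^2)$. The left side of Eq.~\eqref{eq:obstacle} equals
\[
r-\frac{3(1-\zeta^4)\log3}{(3+\zeta^2)(1+3\zeta^2)}=r-\frac34(\log3)\sinh r .
\]
This function of $r$ is concave on $[0,\log3]$ and vanishes at both endpoints. It is therefore nonnegative.
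\end{proof}

\section{The separable constant: proof of Theorem~\ref{thm:sep}}

Write $s=z\sqrt{L/n}$ and $w=\epsilon(1-\epsilon)z^2$, so that $nv=wL$. Note that $L\to\infty$ and $L\le\log n$. For every $w_0>0$,
\begin{equation}
\int_0^A\!d\epsilon\int_{\mathbb R}\!dz\,\phi(\epsilon,0)\,\mathbf 1\{w<w_0\}=2C_\phi\sqrt{w_0}.
\label{eq:mass}
\end{equation}
We show that the detection threshold is $w=1/\kappa$.

\subsection*{Lower bound for separable tests}

Take any sequence of separable level-$\alpha$ tests. Fix $(\epsilon,z)$ with $0<w<1/\kappa$. Since $n\delta^2/L\to\infty$, the probability over $x$ that $|m|+\sqrt{3v}\le\delta$ tends to one. The estimates below are uniform over such $x$.

Compress $T$ and $1-T$ to the $n$th tensor power of the span of $\psi_m,\psi_m'$, and split each into rank-one product operators. Together these form a finite POVM with elements $\bigotimes_i\proj{e_{\omega,i}}$. Rejection corresponds to a set $\mathcal R$ of outcomes $\omega$. Put
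\[
a_i=\langle e_{\omega,i}|\psi_m\rangle,\qquad b_i=\sqrt v\,\langle e_{\omega,i}|\psi_m'\rangle .
\]
The outcome laws under $\tau_{m,v}^{\otimes n}$ and $\xi_{m,h\sqrt v}^{\otimes n}$ are
\[
p(\omega)=\prod_{i=1}^n\frac{|a_i|^2+|b_i|^2}{1+v},\qquad
q_h(\omega)=\prod_{i=1}^n\frac{|a_i+hb_i|^2}{1+vh^2}.
\]
For $|h|\le\sqrt3$, the position $m+h\sqrt v$ is allowed under $H_0$. Equations~\eqref{eq:bures} and \eqref{eq:qubit}, with $\alpha\ge1/n$, give
\begin{equation}
q_h(\mathcal R)\le(\sqrt\alpha+C\sqrt n\,v)^2\le CL^2e^{-L}.
\label{eq:level}
\end{equation}

For $p(\omega)>0$ set $Y(\omega)=\sum_i|b_i|^2/(|a_i|^2+|b_i|^2)$. Jensen's inequality and Lemma~\ref{lem:potential}(b) yield
\begin{align}
\log\int q_h(\omega)\,\varpi(dh)&\ge\int\log q_h(\omega)\,\varpi(dh)\nonumber\\
&\ge\log p(\omega)+n\log(1+v)-2(\log3)Y(\omega)-nv\bigl(1-\tfrac12\log3\bigr).
\label{eq:jensen}
\end{align}

The variable $Y$ concentrates, whatever the POVM. Indeed, $\tau_{m,v}^{\otimes n}$ can be prepared by putting each photon independently in the state $\psi_m'$ with probability $v/(1+v)$, and in $\psi_m$ otherwise. Let $D$ be the number of photons put in $\psi_m'$. Since the POVM elements are products, Bayes' rule gives $Y=\E(D\mid\omega)$. Under $p$ we therefore have $\E Y\le nv$ and $\Var Y\le\Var D\le nv$. The event $\mathcal G=\{Y\le nv+(nv)^{2/3}\}$ thus has $p$-probability $1-o(1)$.

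Now $2\log3+(1-\frac12\log3)-1=\kappa$. On $\mathcal G$, Eq.~\eqref{eq:jensen} therefore gives
\[
p(\omega)\le e^{(\kappa+o(1))nv}\int q_h(\omega)\,\varpi(dh).
\]
Summing over $\mathcal R\cap\mathcal G$ and using Eq.~\eqref{eq:level}, we obtain
\[
p(\mathcal R)\le o(1)+CL^2e^{-(1-\kappa w-o(1))L}\longrightarrow0 .
\]
Replacing $\tau_{m,v}$ by $\rho$ changes the rejection probability by at most $C\sqrt n\,s^2\to0$. So the miss probability tends to one. Fatou's lemma and Eq.~\eqref{eq:mass} give
\begin{equation}
\liminf\sqrt{n/L}\;\beta_n^{\rm SEP}\ge2C_\phi/\sqrt\kappa .
\label{eq:seplower}
\end{equation}

\subsection*{Level of the three-stage receiver}

Work under $H_0$, with $L\ge1$. By Eq.~\eqref{eq:centroid} there is a constant $K_1$ such that the event $\mathcal E=\{k(\hat m-x)^2\le K_1L\}$ fails with probability at most $2e^{-4L}\le\alpha/8$. Given $\hat m$ in $\mathcal E$, the count $J$ is binomial with mean at most $K_1L$, so $\E(e^J\mid\hat m)\le e^{2K_1L}$. Take $K=2K_1+4$. Then $\PP(\mathcal E,\ J>KL)\le e^{-4L}\le\alpha/8$.

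Next condition on the first two stages, assuming $\mathcal E$ and $1\le J\le KL$. Put $h=(x-\hat m)/t$. Both $t$ and $t|h|$ are $O(\sqrt{L/k})$. Each third-stage photon contributes to $\E e^{Z(h)}$ the factor
\[
e^{t^2(h^2-1)}\int\Bigl[1-\ell(t(u-h))+\ell(t(u-h))\frac{1+u^2}{(u-h)^2}\Bigr]\nu_0(du).
\]
By Eq.~\eqref{eq:ell} and the symmetry of $\nu_0$, the integral is at most
\[
1+t^2\!\int[1+u^2-(u-h)^2]\,\nu_0(du)+\frac{CL^2}{k^2}=1-t^2(h^2-1)+\frac{CL^2}{k^2}.
\]
Hence $\E e^{Z(h)}\le\exp(CnL^2/k^2)\le2$ for large $n$. Rejection at the third stage requires $Z(h)>L+2$, which has conditional probability at most $2e^{-L-2}\le\alpha/2$. The three contributions sum to less than $\alpha$, uniformly in $x$.

\subsection*{Power of the three-stage receiver}

Fix $(\epsilon,z)$ with $(1-2\eta)\kappa w>1$. All limits below are uniform in $x$. By Eq.~\eqref{eq:centroid}, $(\hat m-m)/\sqrt v\to0$ in probability. By Eq.~\eqref{eq:ell}, the click probability at an axis $y$ with $|y-m|=O(\sqrt v)$ is
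\begin{equation}
(1-\epsilon)\ell(y-x)+\epsilon\ell(y-x-s)=(y-m)^2+v+O(v^2).
\label{eq:click}
\end{equation}
Since $kv\to\infty$, it follows that $t^2/v=J/(kv)\to1$ in probability. In particular $\PP(J=0)\to0$. Rejection at the second stage can only lower the miss probability, so we may suppose that the third stage is run whenever $J\ge1$.

Let $\hat\nu$ be the measure that puts mass $1/(Nv)$ at each $u_i$ that produced a click. Take a continuous function $f$ on $[-\sqrt3,\sqrt3]$, and condition on the first two stages. By Eq.~\eqref{eq:click}, the conditional mean of $\int f\,d\hat\nu$ tends in probability to $\int f(u)(1+u^2)\,\nu_0(du)$. The conditional variance is $O_p(1/(Nv))$. Thus $\hat\nu\to\nu$ weakly in probability. By Eq.~\eqref{eq:Z},
\[
\frac{Z(h)}{Nv}=\Psi(\hat\nu,t^2/v,h),\qquad
\Psi(\tilde\nu,\gamma,h):=\int\log\frac{1+u^2}{(u-h)^2}\,\tilde\nu(du)+\gamma(h^2-1).
\]

We claim that $\liminf_j\inf_h\Psi(\nu_j,\gamma_j,h)\ge\kappa$ whenever $\nu_j\to\nu$ weakly on $[-\sqrt3,\sqrt3]$ and $\gamma_j\to1$. The masses of the $\nu_j$ are bounded, so $\Psi\to\infty$ as $|h|\to\infty$, uniformly for large $j$. It therefore suffices to consider convergent sequences $h_j\to h$. Replacing $(u-h_j)^2$ by $(u-h_j)^2+r$, with $r>0$, lowers the integrand and makes it converge uniformly to a continuous function. Hence
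\[
\liminf_j\Psi(\nu_j,\gamma_j,h_j)\ge\int\log\frac{1+u^2}{(u-h)^2+r}\,\nu(du)+h^2-1 .
\]
Let $r\downarrow0$. Monotone convergence and Lemma~\ref{lem:potential}(a) prove the claim.

It follows that $\inf_hZ(h)\ge(\kappa-o_p(1))Nv$. Since $Nv\ge(1-2\eta)wL$, this exceeds $L+2$ with probability tending to one. The miss probability therefore tends to zero.

It remains to integrate over the prior. For all parameters, a miss requires $J\le KL$. By Eq.~\eqref{eq:count} and $L\ge1$, its probability is at most
\[
\min\{1,e^{L(K-c\eta w)}\}\le\min\{1,e^{K-c\eta w}\}.
\]
This bound is independent of $n$ and integrable in $(\epsilon,z)$. The reverse Fatou lemma and Eq.~\eqref{eq:mass} give
\[
\limsup\sqrt{n/L}\;\beta_n^{\rm AD}\le\frac{2C_\phi}{\sqrt{(1-2\eta)\kappa}} .
\]
Let $\eta\downarrow0$. With Eq.~\eqref{eq:seplower} and $\beta_n^{\rm SEP}\le\beta_n^{\rm AD}$, this proves the asymptotic formula in Theorem~\ref{thm:sep}. The ratio to $\beta_n^{\rm Q}$ follows from Theorem~\ref{thm:Q}.

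\end{document}
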